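# When the Monster Moves: The Price of Context Shift for Offline-Oracle Efficient Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what context distribution shift costs a contextual bandit algorithm that accesses its reward class by running an offline regression oracle on the observed data. Consider $K$ actions, regression complexity $\beta$, and context densities within a factor $A$ of a base density. Qin and Zhang (2026) proved that their algorithm OE2D has regret $\widetilde O(A^{3/2}\sqrt{K\beta T})$. We show that for large $T$ the minimax regret of such reductions is
$$\widetilde\Theta\Big(\sqrt{(KA+A^{7/6})\,\beta T}\Big).$$
For a fixed number of actions, the optimal exponent of $A$ is therefore $7/12$. With polylogarithmically many oracle calls it is $1$. If the densities are bounded only from above, even by $2$, the minimax regret becomes $\widetilde\Theta((KA\beta)^{1/3}T^{2/3})$, although an online oracle still gives $O(\sqrt{K\beta T})$. The lower bounds hold with noiseless rewards. The upper bounds extend to all reward classes with a small sequential extrapolation coefficient.

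## 1 Introduction and Related Work

In a contextual bandit problem, a learner repeatedly sees a context, picks an action, and observes the reward of that action alone. A standard way to handle a rich reward class $\mathcal F$ is to reduce the problem to regression. With an *online* regression oracle, SquareCB attains regret $O(\sqrt{KT\log|\mathcal F|})$ on arbitrary context sequences (Foster and Rakhlin, 2020). An *offline* oracle, such as least squares, is easier to implement. It gives the same rate up to logarithms when contexts are i.i.d. (Simchi-Levi and Xu, 2022; Xu and Zeevi, 2020).

Qin and Zhang (2026) unified these offline reductions in the algorithm OE2D and analyzed it separately on each context. This let them relax the i.i.d. assumption. If every context distribution has density in $[1/A,A]$ relative to a base distribution, their bound grows by a factor $A^{3/2}$ (their Appendix D.3). Two questions remain:

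- **What is the right dependence on $A$?** An online oracle pays nothing for shift. The factor $A^{3/2}$ could come from the analysis, from the small number of oracle calls, or from offline regression itself.
- **Is the lower bound on the densities needed?** It rules out the arrival of any new population. Without it, feeding least-squares fits to SquareCB gives regret of order $T^{3/4}$ (Block, Rakhlin and Shetty, 2024). Can a better reduction reach $\sqrt T$?

We answer both questions up to logarithmic factors:

- Every reduction pays a factor $A^{7/12}$, even with two actions and unlimited oracle calls (Theorem 2). A new algorithm, Anchored-OE2D, attains this factor (Theorem 4). Together with Theorem 1, this gives the joint dependence on $K$ and $A$.
- With $O(\log T)$ calls, as in OE2D, the factor $A^{3/2}$ can be lowered to $A$ and no further (Theorem 3 and Proposition 5).
- Without a lower bound on the densities, every reduction has regret $\Omega(T^{2/3})$, even with exact least squares and $A=2$ (Theorem 1). We give a matching upper bound, which improves on $T^{3/4}$ (Proposition 5).

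Appendix A discusses further related work and the ideas we borrow.

## 2 Preliminaries

**Basic Notations.** Let $[N]=\{1,\dots,N\}$. For a measure $p$ and a function $g$ on the finite action set, write $p[g]=\sum_a p(a)g(a)$. The symbols $\lesssim,\gtrsim$ hide absolute constants. The symbols $\widetilde O,\widetilde\Theta$ also hide logarithmic factors.

**Basic Assumptions.** The class $\mathcal F$ is finite and $[0,1]$-valued, and $\mathcal F_x=\{f(x,\cdot):f\in\mathcal F\}$. The reward $r_t\in[0,1]$ has conditional mean $f^*(x_t,a_t)$ for some $f^*\in\mathcal F$. Let $\mathcal D_t$ be the law of $x_t$ given the past.

**Assumption 1 ($(A,B)$-shift).** There are $2\le A\le B\le\infty$ and a distribution $\mathcal D^*$ such that $w_t=d\mathcal D_t/d\mathcal D^*$ satisfies $1/B\le w_t\le A$ for all $t$.

The case $B=A$ is that of Qin and Zhang, and $B=\infty$ is the smoothed setting. Our upper bounds allow adaptive $\mathcal D_t$ and unknown $\mathcal D^*$. In our lower bounds, the $\mathcal D_t$ are fixed in advance and $\mathcal D^*$ is known.

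**Main Performance Measure: Regret.** Fix a closed benchmark set $\Lambda$ of action distributions, and let
$$\mathrm{Reg}(p\mid x)=\max_{\lambda\in\Lambda}\lambda[f^*(x,\cdot)]-p[f^*(x,\cdot)].$$
A learner playing policies $\pi_t$ has regret $R_T=\mathbb E\sum_{t\le T}\mathrm{Reg}(\pi_t(\cdot|x_t)\mid x_t)$. In a *$K$-armed instance* there are $K\ge2$ actions and $\Lambda$ consists of the point masses.

**Regression Oracles.** At the start of round $t$, the learner may call the oracle any number of times. A call specifies weights $c_1,\dots,c_{t-1}\in[0,1]$. An *offline oracle with slack $\beta\ge0$* returns some $\hat f\in\mathcal F$ for which
$$\sum_{s<t}c_s(\hat f(x_s,a_s)-r_s)^2$$
is within $\beta$ of its minimum over $\mathcal F$. Exact least squares has slack $0$. A slack of order $\log|\mathcal F|$ gives the same statistical guarantee as exact least squares, up to a constant (Lemma 9). We write
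$$\bar\beta=2\beta+16\log|\mathcal F|+2 .$$

A *reduction* is any randomized learner that is given the numerical parameters, the sets $\mathcal F_x$, its own contexts and rewards, and the functions returned by the oracle. It has unlimited memory and computation, but no other access to $\mathcal F$. Some such restriction is necessary, since a learner handed $\mathcal F$ could run exponential weights itself. Falcon (Simchi-Levi and Xu, 2022), UCCB (Xu and Zeevi, 2020) and OE2D are reductions. Algorithms that give the oracle fabricated examples are not.

**Coverage and $\varepsilon$-SEC.** For $\mathcal G=\mathcal F_x$, Qin and Zhang define
$$\mathrm{Cov}_\varepsilon(p,\lambda)=\sup_{g,g'\in\mathcal G}\frac{(\lambda[g-g'])^2}{\varepsilon+p[(g-g')^2]},\qquad \mathrm{SEC}_\varepsilon=\sup_{N,\ \lambda_1,\dots,\lambda_N\in\Lambda}\ \sum_{i=1}^N\mathrm{Cov}_{N\varepsilon}\Big(\sum_{j\le i}\lambda_j,\lambda_i\Big).$$
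Fix $\varepsilon=1/(AT)$, and let $D\ge1$ bound $\mathrm{SEC}_\varepsilon$ for every $x$. We use two of their results.

**Fact 1** (their Theorem 2). For $g\in\mathcal G$ and $\rho>0$, put $V=\max_{\lambda\in\Lambda}\lambda[g]$. There is $p\in\mathrm{co}(\Lambda)$ with
$$V-p[g]\le10\rho,\qquad \mathrm{Cov}_\varepsilon(p,\lambda)\le10D+\tfrac D\rho\,(V-\lambda[g])\quad\text{for all }\lambda\in\Lambda .$$
This is their exploitative F-design with $\gamma=D/\rho$. We call it a *$\rho$-design for $g$*.

**Fact 2** (their weighted SEC bound, Appendix E). If $\lambda_i\in\Lambda$ and the weights $m_i\ge0$ have sum $m>0$, then
$$\sum_i m_i\,\mathrm{Cov}_{m\varepsilon}\Big(\sum_{j\le i}m_j\lambda_j,\lambda_i\Big)\le D.$$

**Running Examples.** They show that, up to logarithms, one may take $D=K$ for $K$ arms and $D=1/h$ for $h$-smoothed regret. For per-context generalized linear rewards in dimension $d$ with link condition number $\kappa$, one may take $D=\kappa^2d$. The last two examples contain the first, so we state lower bounds for $K$ arms.

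## 3 Lower Bounds for Offline-Oracle Reductions

In each theorem below, the hard instance is $K$-armed, satisfies Assumption 1, has deterministic rewards, and has $|\mathcal F|\le2KT$. The set $\mathcal F_x$ is the same for every $x$.

**Theorem 1.** Let $\beta\ge0$. For every reduction there are an instance and an oracle with slack $\beta$ such that
$$R_T\gtrsim\min\Big\{T,\ \ \big(KA(1+\beta)\big)^{1/3}T^{2/3},\ \ \sqrt{K\sqrt{AB}\,(1+\beta)\,T}\Big\}.$$

Taking $K=A=2$, $B=\infty$ and $\beta=0$ gives $R_T\gtrsim T^{2/3}$. On the same instances, SquareCB with an online oracle has regret $O(\sqrt{T\log T})$.

For $B=A$, Theorem 1 gives only the factor $\sqrt A$. The next theorem shows that this factor is not attainable when $K$ is small.

**Theorem 2.** Let $\beta\ge1$ and $T\ge4A^{1/2}B\beta$. For every reduction there are an instance and an oracle with slack $\beta$ such that
$$R_T\gtrsim\sqrt{A^{5/6}B^{1/3}\,\beta T}.$$
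For $B=A$ the right side is $A^{7/12}\sqrt{\beta T}$.

**Theorem 3.** Let $\beta\ge0$ and $1\le Q\le T/4$. For every reduction making at most $Q$ calls there are an instance and an oracle with slack $\beta$ such that
$$R_T\gtrsim\min\Big\{T,\ \ \frac{AT}Q,\ \ \sqrt{\frac{KAB(1+\beta)T}{Q}}\Big\}.$$

**Proof Idea of Theorems 1 and 3.** One action is safe. The others are worse by $\Delta$, except on rare *lucky* contexts, where one of them is better by $\Delta$. Time is cut into $J$ phases, and each phase raises a new lucky group to probability $\varphi$. The oracle treats lucky contexts as ordinary until the data forbid it. The learner cannot aim its exploration, so it must pay for each group separately. The hypotheses needed form a chain of length $J$, which keeps $\mathcal F$ small.

**Proof Idea of Theorem 2.** When $B<\infty$, lucky groups occasionally appear before their phase, which limits how many the oracle can hide. We therefore group the phases into $M$ blocks of $P$ phases and give each block its own population. Before a block starts, the oracle calls its whole population lucky. When the block starts, the oracle calls it all ordinary. Neither answer reveals which members are lucky, and lucky contexts of future blocks no longer contradict the oracle.

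The regret is of order $\Delta\varphi T$. Write it as $\sqrt{\psi\beta T}$. The construction needs four inequalities:
$$J\gtrsim\psi,\qquad J\varphi\lesssim A,\qquad \psi M\lesssim AB\varphi^2,\qquad \psi P\lesssim AB\varphi .$$
The first makes each phase too short for its group to be found. The second makes the groups fit under $\mathcal D^*$. The last two keep the oracle's errors on future blocks and on the current block within its slack. Since $J=MP$, they can all hold up to $\psi^6\approx A^5B^2$. Full proofs are in Appendix B.

## 4 The Anchored-OE2D Algorithm and Its Guarantees

The hard event in Theorem 2 is that the oracle lowers its estimate of actions the learner has long been playing. The change may be a correction or a new error. Anchored-OE2D retests those actions, at a rate that decays harmonically while the change persists.

> **Algorithm 1: Anchored-OE2D** (for $B<\infty$)
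>
> Set $\Psi=D\sqrt{AB}+A^{5/6}B^{1/3}$. In round 1, play a fixed element of $\Lambda$.
>
> For $\tau=1,2,4,\dots$, set $\rho=\sqrt{\Psi\bar\beta/\tau}$. For $t=\tau+1,\dots,\min\{2\tau,T\}$, call the oracle on all past data to get $\hat f_t$, and draw $a_t\sim\pi_t(\cdot|x_t)$.
>
> For a context $x$, write $g_s=\hat f_s(x,\cdot)$ and $p_s=\pi_s(\cdot|x)$. The distribution $p_t$ is defined as follows.
>
> 1. The *anchor* is $q=\frac1\tau\sum_{s\le\tau}p_s$. Its recorded value is $y=q[g_{\tau+1}]$, and its *drop* is $d_t=y-q[g_t]$.
> 2. Round $t$ is an *alarm* if $\max_{\lambda\in\Lambda}\lambda[g_t]<y$ and $d_t>\rho$. Its *level* is the $u_t\in\{1,\frac12,\frac14,\dots\}$ with $\rho/u_t<d_t\le2\rho/u_t$. Let $n_t$ count the alarms of that level in rounds $\tau+1,\dots,t$.
> 3. Set $\alpha_t=\min\big\{\frac12,\ u_t+\frac{\Psi\tau}{AB\,u_tn_t}\big\}$ at an alarm, and $\alpha_t=0$ otherwise.
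> 4. Set $p_t=(1-\alpha_t)p_t^\circ+\alpha_tq$, where $p_t^\circ$ is a $\rho$-design for $g_t$.

Contexts need not repeat. The learner evaluates $\pi_t(\cdot|x_t)$ by replaying its stored estimates on $x_t$, which takes at most $t$ design computations. It never estimates a density. Let $L=\log_2(4AT)$.

**Theorem 4.** Under Assumption 1, Anchored-OE2D satisfies
$$R_T\lesssim L\sqrt{\big(D\sqrt{AB}+A^{5/6}B^{1/3}\big)\,\bar\beta\,T}.$$

**Proof Idea of Theorem 4.** Overestimated actions get played and are corrected, so the difficulty is underestimation. We split it into the regret of the anchor and the underestimation of the anchor. The design handles the first part, because the anchor has small regret under $\mathcal D^*$.

For the second part, an alarm is explained by an error either in the recorded value or in the current estimate. In the first case, the retesting cost is paid for by the earlier error. In the second, the oracle must keep contradicting both the old data on the anchor and the new retests. Balancing these requires $\Psi^3\ge A^{5/2}B$, the same threshold as in Section 3.

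Two simpler algorithms cover the remaining regimes.

**Proposition 5.** Under Assumption 1:

(a) Refit on all past data in every round, and play a $\rho$-design for $\hat f_t(x_t,\cdot)$ with $\rho=(ADL\bar\beta/T)^{1/3}$. Then $R_T\lesssim(ADL\bar\beta)^{1/3}T^{2/3}$, even if $B=\infty$.

(b) Run OE2D with $\tau_m=2^m$, $\gamma_m=\sqrt{D\tau_m/(AB\bar\beta)}$ for $m\ge 2$, and $\varepsilon_m=\varepsilon$. It makes at most $\log_2T$ calls and has $R_T\lesssim L\sqrt{ABD\bar\beta T}$.

Part (b) is only a retuning of Qin and Zhang's analysis. Proofs are in Appendix C.

## 5 Minimax Rates

Let $\beta\ge\log(2KT)$. Let $R^*$ be the minimax regret of reductions over $K$-armed instances satisfying Assumption 1 with $\log|\mathcal F|\le\beta$, and over oracles with slack $\beta$.

**Corollary 6.**

1. If $B=A$ and $T\ge4(KA+A^{3/2})\beta$, then $R^*=\widetilde\Theta\big(\sqrt{(KA+A^{7/6})\beta T}\big)$.
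2. If $B=A$, $T\ge A^2K\beta$, and the call budget $Q\le T/4$ lies between $\log_2T$ and $\mathrm{polylog}(T)$, then $R^*=\widetilde\Theta(A\sqrt{K\beta T})$.
3. If $B=\infty$ and $T\ge KA\beta$, then $R^*=\widetilde\Theta\big((KA\beta)^{1/3}T^{2/3}\big)$.
4. If $K=2$, then for all $T$ and all $2\le A\le B\le\infty$,
$$R^*=\widetilde\Theta\Big(\min\Big\{T,\ (A\beta)^{1/3}T^{2/3},\ \sqrt{\big(\sqrt{AB}+A^{5/6}B^{1/3}\big)\beta T}\Big\}\Big).$$

## 6 Conclusion

For a fixed number of actions, the exponent $3/2$ in the shift guarantee of OE2D improves to $1$ at the same number of oracle calls, and to $7/12$ with more calls. Both exponents are optimal. Without a lower bound on the densities, no reduction attains $\sqrt T$ regret.

Several questions remain open. What is the tradeoff for intermediate numbers of calls? Does Theorem 4 hold when only Qin and Zhang's Decision-Offline Estimation Coefficient is small, rather than the $\varepsilon$-SEC? Theorems 1 and 3 hold for exact least squares, but Theorem 2 uses slack; can that be avoided? How much do fabricated oracle queries help?

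## Appendix A. Additional Related Work

**Smoothed Data.** Block, Rakhlin and Shetty (2024) show that least squares has cumulative squared prediction error of order $\sqrt T$ on smoothed data, and that this is tight for least squares. Their lower bound concerns that estimator's predictions, whereas Theorem 1 concerns the bandit regret of every reduction. Block et al. (2022) use synthetic samples from a known base measure, which is outside our model.

**Black-Box Use of Offline Oracles.** Foster et al. (2024) study black-box conversions from offline to online estimation. Their learner does not see the outcomes, and their lower bounds concern estimation with unrestricted covariates. Our model is in the same spirit, but the learner sees rewards and the contexts obey Assumption 1. Hazan and Koren (2016) and Attias et al. (2026) prove oracle lower bounds for full-information learning. Hiding a random class behind the oracle is a device from that literature.

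**Techniques.** The use of one safe action and risky alternatives comes from apple tasting (Helmbold et al., 2000). Lemma 10(a) is a coverability argument in the style of Xie et al. (2022). Replaying old estimates on a new context is due to Xu and Zeevi (2020). The designs and the per-context viewpoint come from Qin and Zhang (2026). To our knowledge, the two-level construction and the retesting rule are new.

## Appendix B. Proofs for Section 3

Rounding $A$ down changes only constants, so assume it is an integer. The construction works for any $B\in[2,\infty]$.

### B.1 The Construction

The actions are $0,1,\dots,k$, where $k=K-1$. Choose positive integers $M,P$ and positive reals $\Delta,\varphi$. Put $J=MP$ and require
$$\Delta\le\tfrac12,\qquad\varphi\le\tfrac18,\qquad M\le2A,\qquad J\le T,\qquad J\varphi\le A/4.\tag{1}$$
Split time into $J$ phases of $\lfloor T/J\rfloor$ rounds, adding leftover rounds to the last phase. Group consecutive phases into $M$ blocks of $P$ phases.

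**Types.** Contexts have the following types and $\mathcal D^*$-masses.

- Each block has one *plain* type, of mass $1/(8A)$.
- For each $j\in[J]$ and $a\in[k]$ there is a *lucky* type $(j,a)$, of mass $\varphi/(Ak)$. It belongs to the block of phase $j$.
- A *background* type has the remaining mass, which is at least $1/2$ by (1).

In phase $j$, the plain type of the current block and the types $(j,\cdot)$ are *active* and have density $A$. Their probabilities are $1/8$ and $\varphi/k$, respectively. All other plain and lucky types are *dormant* and have density $1/B$, so their total probability is at most $1/4$. The background takes the remaining probability, which is at least $1/2$. Its density thus lies in $[1/2,2]$, and all densities lie in $[1/B,A]$.

**Contexts.** Assume $\varphi$ is rational. Partition a label set $[n]$ into the types, in proportion to their masses. Let $\mathcal X=[T^2]\times[n]$, and let $\mathcal D^*$ be uniform. An instance is specified by permutations $\sigma_1,\dots,\sigma_{T^2}$ of $[n]$: the context $(i,\sigma_i(z))$ has the type of $z$. Thus $x_t=(i_t,\sigma_{i_t}(z_t))$, where $i_t$ is uniform and $z_t$ is drawn independently with the densities above.

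**Rewards and the class.** Let $g^0(0)=\frac12$ and $g^0(a)=\frac12-\Delta$ for $a\in[k]$. For $a\in[k]$, let $g^a$ equal $g^0$ except that $g^a(a)=\frac12+\Delta$. Let $f^*(x,\cdot)$ be $g^a$ on each type $(j,a)$ and $g^0$ elsewhere. Rewards are $r_t=f^*(x_t,a_t)$.

For a phase $j$ in block $m$, let $C_j$ consist of the plain type of block $m$ and all lucky types $(j',a)$ of block $m$ with $j'\ge j$. Define
$$f_j(x,\cdot)=\begin{cases}g^0&\text{on }C_j,\\ g^1&\text{on all types of blocks after }m,\\ f^*(x,\cdot)&\text{elsewhere,}\end{cases}\qquad f_{J+1}=f^*.$$
Each of $f_1,\dots,f_j$ assigns a single reward vector to all of $C_j$.

Let $\mathcal F$ contain $f_1,\dots,f_{J+1}$ and the context-independent functions $g^0,\dots,g^k$. Then $\mathcal F_x=\{g^0,\dots,g^k\}$ for every $x$, and $|\mathcal F|\le T+1+K\le2KT$.

**The oracle.** In phase $j$, it returns the first of $f_j,\dots,f_{J+1}$ whose unweighted square loss on all past rounds is at most $\beta$. One exists because $f^*$ has loss zero. This is a valid answer for all weights in $[0,1]$.

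Say that round $t$ *refutes* $f_j$ if $f_j(x_t,a_t)\ne r_t$. Each refutation adds $4\Delta^2$ to the loss. Hence the oracle cannot skip past $f_j$ until $f_j$ has been refuted
$$\nu=\lfloor\beta/(4\Delta^2)\rfloor+1$$
times.

### B.2 The Learner Cannot Aim Its Exploration

Draw the permutations independently and uniformly. From now on, condition on $i_1,\dots,i_T$ being distinct, an event of probability at least $1/2$. For a round $t$ in phases $1,\dots,j$, let $H_{t,j}$ be the event that every answer given in rounds $1,\dots,t$ has index at most $j$.

**Lemma 7.** There are numbers $b_{t,j}(a)\ge0$ with $\sum_ab_{t,j}(a)=\mathbb P(H_{t,j})$ such that, for each type $\theta\in C_j$,
$$\mathbb P(H_{t,j},\ x_t\text{ has type }\theta,\ a_t=a)=\mathcal D_t(\theta)\,b_{t,j}(a).$$

*Proof.* Fix the learner's random seed, the indices $i_1,\dots,i_T$, and $z_1,\dots,z_{t-1}$. Take labels $z,z'$ with types in $C_j$, and exchange the values $\sigma_{i_t}(z)$ and $\sigma_{i_t}(z')$.

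The exchange leaves $f_1,\dots,f_j$ unchanged. It also leaves the earlier contexts and their types unchanged, because $i_t$ is new. The index chosen by the oracle depends only on the round and on earlier types and actions. By induction over rounds, the exchange preserves $H_{t,j}$. On that event, it preserves everything the learner sees before $x_t$.

The original instance with $z_t=z'$ and the new instance with $z_t=z$ present the same $x_t$. On $H_{t,j}$ they therefore produce the same action. The exchange preserves the law of the permutations, so $\mathbb P(H_{t,j},a_t=a\mid z_t=z)$ is the same for all these labels. Call it $b_{t,j}(a)$. Since $H_{t,j}$ is independent of $z_t$, these numbers sum to $\mathbb P(H_{t,j})$. ∎

### B.3 A General Lower Bound

**Lemma 8.** Suppose that (1) and both of the following conditions hold.

(a) Either $J\ge8\varphi^2T/(k\nu)$, or the reduction makes at most $J/4$ calls.

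(b) Either $M=1$ and $8P\varphi^2T\le ABk\nu$, or $k=1$ and $4T(P\varphi+M)\le AB\nu$.

Then $R_T\ge\Delta\varphi T/10$ on some instance.

*Proof.* The conditions survive decreasing $\varphi$, so it suffices to prove $R_T\ge\Delta\varphi T/8$ for rational $\varphi$. Let $R$ be the expected regret under the conditioning of Section B.2. Regret is nonnegative, so it suffices to show $R\ge\Delta\varphi T/4$. Suppose otherwise.

**Regret limits exploration.** Let $j(t)$ be the phase of round $t$, and put $b_t=b_{t,j(t)}$. A nonzero action on a plain context costs $\Delta$, and so does action $0$ on a lucky context. By Lemma 7,
$$R\ \ge\ \sum_t\Big(\frac\Delta8\sum_{a\ne0}b_t(a)+\Delta\varphi\,b_t(0)\Big)\ \ge\ \Delta\varphi\sum_t\mathbb P(H_{t,j(t)}).\tag{2}$$
In particular, $\sum_t\sum_{a\ne0}b_t(a)\le2\varphi T$.

If $M=1$, the plain type is always active and lies in every $C_j$. The same argument then gives $\sum_{t:\,j(t)\le j}\sum_{a\ne0}b_{t,j}(a)\le2\varphi T$ for each fixed $j$.

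**Refutations are rare.** Consider the rounds $t$ in phases $1,\dots,j$ that refute $f_j$ while $H_{t,j}$ holds. Let $X_j$ count those with an active context, and $Y_j$ those with a dormant context.

An active refutation must occur in phase $j$, with type $(j,a)$ and action $a$. Lemma 7 gives
$$\sum_j\mathbb EX_j=\frac\varphi k\sum_t\sum_{a\ne0}b_t(a)\le\frac{2\varphi^2T}k .$$

If $M=1$, a dormant refutation has type $(j',a)\in C_j$ and action $a$. For each $a$ there are at most $P$ such types, each of probability $\varphi/(ABk)$. Lemma 7 gives $\mathbb EY_j\le2P\varphi^2T/(ABk)$.

If $k=1$, then $f_j$ errs only on lucky types of its own block and plain types of later blocks. These have total mass at most $(P\varphi+M)/A$, so $\mathbb EY_j\le T(P\varphi+M)/(AB)$.

In either case, (b) gives $\mathbb EY_j\le\nu/4$.

**Many phases stay hidden.** Call phase $j$ *spoiled* if $H_{t,j}$ fails at some round $t$ of that phase. This requires $\nu$ earlier refutations of $f_j$. The first $\nu$ refutations occur while $H_{\cdot,j}$ holds, so $X_j+Y_j\ge\nu$. If the spoiled phase contains no call, they all precede the phase, and so $Y_j\ge\nu$.

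Apply Markov's inequality. Under the first alternative in (a), the expected number of spoiled phases is at most $2\varphi^2T/(k\nu)+J/4\le J/2$. Under the second, it is at most $J/4+J/4$. Now (2) gives
$$R\ge\Delta\varphi\,\frac J2\Big\lfloor\frac TJ\Big\rfloor\ge\frac{\Delta\varphi T}4,$$
a contradiction. ∎

### B.4 Choosing the Parameters

*Proof of Theorem 1.* Take $M=1$ and $\Delta=1/2$, so that $\nu\ge(1+\beta)/2$. Set
$$\varphi=\frac18\min\Big\{1,\ \Big(\frac{Ak\nu}T\Big)^{1/3},\ \Big(\frac{\sqrt{AB}\,k\nu}T\Big)^{1/2}\Big\},\qquad\psi=\frac{\varphi^2T}{k\nu},\qquad P=\lceil8\psi\rceil .$$
Then $P\le\lceil T/8\rceil\le T$ and $P\varphi\le A/64+1/8\le A/4$, so (1) holds. Condition (a) holds by the choice of $P$. Since $\psi\le\sqrt{AB}/64$, we have $8P\psi\le64\psi^2+8\psi\le AB$, which is (b). Apply Lemma 8. ∎

*Proof of Theorem 2.* It suffices to treat $K=2$, since further actions can be copies of action $0$. We use only $B\ge\max\{2,A^{1/2}\}$. Put $\Gamma=A^{5/6}B^{1/3}$, so that $A\le\Gamma\le A^{1/2}B$ and $\Gamma^3=A^{5/2}B$. Set
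$$M=\lceil A^{1/2}\rceil,\qquad P=\lceil(AB)^{1/3}\rceil,\qquad\varphi=\frac A{16\Gamma},\qquad\Delta^2=\frac{A^{1/2}B\beta}{48T}.$$
Then $\Gamma\le J\le4\Gamma\le T$, and (1) follows. Also $\nu\ge12T/(A^{1/2}B)$.

For (a), we have $8\varphi^2T/\nu\le\varphi^2A^{1/2}B=\Gamma/256\le J$. For (b), we have $P\varphi\le A^{1/2}/8$ and $M\le2A^{1/2}$, so $4T(P\varphi+M)\le12TA^{1/2}\le AB\nu$. Lemma 8 gives
$$R_T\gtrsim\Delta\varphi T\gtrsim\frac{\sqrt{A^{5/2}B\,\beta T}}\Gamma=\sqrt{\Gamma\beta T}.\qquad∎$$

*Proof of Theorem 3.* Take $M=1$, $\Delta=1/2$, $P=4Q$, and
$$\varphi=\min\Big\{\frac18,\ \frac A{16Q},\ \sqrt{\frac{ABk\nu}{32QT}}\Big\}.$$
Then (1), the second alternative in (a), and the first alternative in (b) hold. Apply Lemma 8. ∎

## Appendix C. Proofs for Section 4

### C.1 The Regression Guarantee

The following bound is standard (see Agarwal et al., 2012). Apart from $\hat f\in\mathcal F$, it is the only property of the oracle that our upper bounds use.

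**Lemma 9.** Let $m_s(f)=\mathbb E_{x\sim\mathcal D_s,\,a\sim\pi_s(\cdot|x)}(f(x,a)-f^*(x,a))^2$. If $\hat f$ is the oracle's answer on a fixed set $I$ of rounds, then $\mathbb E\sum_{s\in I}m_s(\hat f)\le2\beta+16\log|\mathcal F|$.

*Proof.* Let $\xi_s(f)=(f(x_s,a_s)-r_s)^2-(f^*(x_s,a_s)-r_s)^2\in[-1,1]$. Given the past, it has mean $m_s(f)$ and second moment at most $4m_s(f)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $e^{-\xi_s(f)/8}$ is at most $e^{-m_s(f)/16}$. Thus
$$\mathbb E\sum_{f\in\mathcal F}\exp\Big(\sum_{s\in I}\big(\tfrac1{16}m_s(f)-\tfrac18\xi_s(f)\big)\Big)\le|\mathcal F|.$$
Keep the term $f=\hat f$, apply Jensen's inequality, and use $\sum_{s\in I}\xi_s(\hat f)\le\beta$. ∎

### C.2 Per-Context Bounds

Suppose $\hat f_t$ is fitted on all rounds before $t$. Draw $x\sim\mathcal D^*$ independently of the run, and suppress it from the notation. Expectations now include this draw, so $R_T=\mathbb E\sum_tw_t\mathrm{Reg}(p_t)$.

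Let $g^*=f^*(x,\cdot)$ and $\delta_t=g_t-g^*$. Let $\lambda^*$ attain $V^*=\max_\lambda\lambda[g^*]$. Define
$$V_t=\max_\lambda\lambda[g_t],\qquad U_t=(V^*-V_t)_+,\qquad\mathcal E_t=1+\sum_{s\le t}w_s\,p_s[\delta_t^2].$$
The term $s=t$ has expectation at most $1$, so Lemma 9 gives $\mathbb E\mathcal E_t\le\bar\beta$. We also have
$$\mathrm{Reg}(p_t)\le U_t+(V_t-p_t[g_t])+|p_t[\delta_t]|.\tag{3}$$

**Lemma 10.** Suppose every $p_t$ lies in $\mathrm{co}(\Lambda)$. Let $I$ be a set of rounds in which $p_t\ge\frac12p_t^\circ$ pointwise, where $p_t^\circ$ is a $\rho$-design for $g_t$. Let $0\le\omega_t\le\min\{w_t,W\}$ and $S=\sum_{t\in I}\mathcal E_t$. Then, for all $Z\ge0$:

(a) $\displaystyle\sum_{t\in I}\omega_t|p_t[\delta_t]|\le\sqrt{WDS}$.

(b) $\displaystyle\sum_{t\in I}\omega_t\min\{U_t,Z\}\le\rho\sum_{t\in I}\omega_t+7\sqrt{WDLSZ/\rho}$.

*Proof.* (a) Put $\mu_t=\sum_{s\le t}w_sp_s$. Coverage is convex in its second argument, and nonincreasing in its first argument and in its subscript. Split each $p_t$ into elements of $\Lambda$ and apply Fact 2. Since $\varepsilon\sum_tw_t\le1$, this gives $\sum_tw_t\mathrm{Cov}_1(\mu_t,p_t)\le D$. By the definition of coverage,
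$$\omega_t^2\,p_t[\delta_t]^2\le W\,w_t\mathrm{Cov}_1(\mu_t,p_t)\,\mathcal E_t.$$
Cauchy–Schwarz gives (a).

(b) Rounds with $U_t\le\rho$ account for the first term. Let $I'$ be the remaining rounds of $I$. For $t\in I'$, put
$$\eta_t=-\lambda^*[\delta_t]=U_t+(V_t-\lambda^*[g_t])\ge U_t>\rho .$$
For $s\in I'$, Fact 1 gives $\mathrm{Cov}_\varepsilon(p_s^\circ,\lambda^*)\le11D\eta_s/\rho$. Hence, for $s,t\in I'$,
$$\eta_t^2\le\frac{22D\eta_s}\rho\big(\varepsilon+p_s[\delta_t^2]\big).$$
Put $v_s=w_s\rho/(22D\eta_s)\le A$ and $v_{\le t}=\sum_{s\in I',\,s\le t}v_s$. Multiplying by $v_s$ and summing over $s\le t$ gives $\eta_t^2v_{\le t}\le\mathcal E_t$. Also $\eta_t^2\le1\le\mathcal E_t$. Therefore
$$\omega_t^2\eta_t\le\frac{22WD}\rho\,v_t\eta_t^2\le\frac{44WD}\rho\cdot\frac{v_t}{1+v_{\le t}}\,\mathcal E_t .$$
Finally, $\min\{U_t,Z\}\le\sqrt{\eta_tZ}$ and $\sum_{t\in I'}v_t/(1+v_{\le t})\le\log(1+AT)\le L$. Cauchy–Schwarz gives (b). ∎

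### C.3 Proof of Theorem 4

Fix an epoch $(\tau,\min\{2\tau,T\}]$. Sums over $t$ run over this epoch, and $S=\sum_t\mathcal E_t$. Then
$$\mathbb ES\le\bar\beta\tau=(\rho\tau)^2/\Psi .$$
Since $\rho\ge T^{-1/2}$ and $d_t\le1$, there are at most $L$ levels.

The definition of the anchor gives $\sum_{s\le\tau}w_sp_s\ge(\tau/B)q$. By Jensen's inequality,
$$\mathcal E_t\ge q[\delta_t]^2\Big(\frac\tau B+\sum_{\tau<s\le t}w_s\alpha_s\Big),\qquad\text{and so}\qquad\mathbb E\,q[\delta_t]^2\le\frac{B\bar\beta}\tau=\frac{B\rho^2}\Psi .\tag{4}$$

**Step 1: Decomposing the regret.** Let $e=q[\delta_{\tau+1}]=y-q[g^*]$, so that $d_t=e-q[\delta_t]$. Call a level $u$, and its alarms, *false* if $\rho/u\ge2|e|$, and *true* otherwise. At a false alarm, $|q[\delta_t]|\ge d_t/2$. At a true alarm, $d_t<4|e|$.

Put $Z=\mathrm{Reg}(q)+5|e|+\rho$. We have
$$V^*-V_t=\mathrm{Reg}(q)-e+(y-V_t).$$
Since $q\in\mathrm{co}(\Lambda)$, we have $y-V_t\le d_t$. If $t$ is not an alarm, then $y-V_t\le\rho$. Hence $U_t\le\min\{U_t,Z\}+d_t\mathbf 1\{\text{false alarm}\}$.

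At an alarm, $V_t-q[g_t]\le d_t$. Thus $V_t-p_t[g_t]\le10\rho+\alpha_td_t$ in every round. Substituting in (3),
$$\mathrm{Reg}(p_t)\le10\rho+|p_t[\delta_t]|+\min\{U_t,Z\}+\alpha_td_t\mathbf 1\{\text{true alarm}\}+2d_t\mathbf 1\{\text{false alarm}\}.\tag{5}$$

**Step 2: True alarms.** At an alarm,
$$\alpha_td_t\le2\rho+\frac{2\rho\Psi\tau}{AB\,u_t^2\,n_t}.$$
Within a level, $\sum1/n_t\le L$. True levels have $1/u<2|e|/\rho$, so the sum of $u^{-2}$ over them is at most $6e^2/\rho^2$. By (4),
$$\mathbb E\sum_{t\text{ true}}(\alpha_td_t-2\rho)_+\le\frac{12L\Psi\tau}{AB\rho}\,\mathbb Ee^2\le\frac{12L\rho\tau}A .$$
Since $w_t\le A$ and $\mathbb Ew_t=1$, true alarms contribute at most $(2+12L)\rho\tau$ in expectation, with or without the weights $w_t$.

**Step 3: False alarms.** Without weights, (4) gives
$$\mathbb E\sum_{t\text{ false}}d_t\le2\rho\tau\sqrt{B/\Psi}.\tag{6}$$

For the weighted sum, fix a false level $u$ with $n\ge1$ alarms. Let $N$ and $S_u$ be the sums of $w_t$ and of $\mathcal E_t$ over these alarms. Put
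$$d=\rho/u,\qquad\alpha=\min\Big\{\frac12,\ u+\frac{\Psi\tau}{ABun}\Big\}.$$
Each of these alarms has $\alpha_t\ge\alpha$ and $|q[\delta_t]|\ge d/2$. Let $N_t$ be the partial sum of $N$ through round $t$. Summing over these alarms, $\sum N_t\ge\frac1A\sum w_tN_t\ge N^2/(2A)$. So (4) yields
$$S_u\ge\frac{d^2}4\Big(\frac{n\tau}B+\frac{\alpha N^2}{2A}\Big).\tag{7}$$

We claim that
$$dN\le\rho\tau+\frac{4\Psi S_u}{\rho\tau}.\tag{8}$$

If $\alpha\ge A/(2\Psi)$, then (7) gives $dN\le4\sqrt{\Psi S_u}$, and (8) follows by AM–GM.

Otherwise $\alpha<1/2$, because $\Psi\ge A$. The definition of $\alpha$ then gives $u<A/\Psi$. Consequently $\alpha\ge\Psi^2\tau/(A^2Bn)$ and $d\ge\rho\Psi/A$. Applying AM–GM in (7),
$$S_u\ge\frac{d^2}4\cdot\frac{N\tau\Psi}{A^{3/2}B}\ge dN\cdot\frac{\rho\tau\,\Psi^2}{4A^{5/2}B}\ge dN\cdot\frac{\rho\tau}{4\Psi}.$$
The last step uses $\Psi^3\ge A^{5/2}B$. This proves (8).

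Summing (8) over levels and using $d_t\le2d$ gives
$$\mathbb E\sum_{t\text{ false}}w_td_t\le2L\rho\tau+\frac{8\Psi\,\mathbb ES}{\rho\tau}\le(2L+8)\rho\tau.\tag{9}$$

**Step 4: Bounding the anchor's regret.** Let $\zeta$ be the maximum of $\mathbb EZ/\rho$ over all epochs. It is finite and at least $1$. By Cauchy–Schwarz, $\mathbb E\sqrt{SZ/\rho}\le\rho\tau\sqrt{\zeta/\Psi}$.

We sum (5) in two ways. First use Lemma 10 with $\omega_t=w_t$ and $W=A$, together with Step 2 and (9):
$$\mathbb E\sum_tw_t\mathrm{Reg}(p_t)\lesssim\rho\tau\Big(L+\sqrt{ADL\zeta/\Psi}\Big).\tag{10}$$
Next use Lemma 10 with $\omega_t=W=1/B$, multiplied through by $B$, together with Step 2 and (6):
$$\mathbb E\sum_t\mathrm{Reg}(p_t)\lesssim\rho\tau\Big(L+\sqrt{BDL\zeta/\Psi}\Big).\tag{11}$$

We have $\tau\,\mathrm{Reg}(q)=\sum_{s\le\tau}\mathrm{Reg}(p_s)$. The quantity $\rho\tau=\sqrt{\Psi\bar\beta\tau}$ is at least $1$ and grows geometrically across epochs. Sum (11) over the earlier epochs, add at most $1$ for round 1, and use $\mathbb E|e|\le\rho\sqrt{B/\Psi}$. This gives
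$$\zeta\lesssim L+\sqrt{BDL\zeta/\Psi},\qquad\text{and hence}\qquad\zeta\lesssim L(1+BD/\Psi).$$

Since $\Psi\ge D\sqrt{AB}\ge DA$,
$$\frac{ADL\zeta}\Psi\lesssim L^2\Big(\frac{AD}\Psi+\frac{ABD^2}{\Psi^2}\Big)\le2L^2 .$$
By (10), each epoch contributes $O(L\sqrt{\Psi\bar\beta\tau})$. Summing over epochs proves the theorem. ∎

### C.4 Proof of Proposition 5

(a) If $\rho\ge1$ the claim is trivial. Otherwise combine (3) with Lemma 10, taking $I=[T]$, $\omega_t=w_t$, $W=A$ and $Z=1$:
$$R_T\le11\rho T+\sqrt{AD\bar\beta T}+7\sqrt{ADL\bar\beta T/\rho}\le19\rho T .$$

(b) Here $\pi_m$ and $\hat f_m$ denote OE2D's policy and estimate in epoch $m$. Write $\mathsf{doec}$ for the minimax value of its design problem, which satisfies $\gamma\,\mathsf{doec}_{\gamma,\varepsilon}\le10D$ by Theorem 2 of Qin and Zhang (2026). Their per-epoch bound (their Appendix B) states that, for nondecreasing $\gamma_m$, every $x$ and every $m\ge2$,
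$$\gamma_m\mathrm{Reg}(\pi_m\mid x)\le3\sum_{s=1}^m\gamma_s\,\mathsf{doec}_{\gamma_s,\varepsilon}(\mathcal F_x,\Lambda)+9\sum_{s=2}^m\gamma_s^2\Big(\mathbb E_{a\sim\pi_{s-1}(\cdot|x)}(\hat f_s-f^*)^2(x,a)+\varepsilon\Big).$$
The term $s=1$ is read as a limit as $\gamma_1\to0$.

For all rounds $t,t'$ we have $\mathcal D_t\le AB\,\mathcal D_{t'}$. By Lemma 9, the squared error in the display has expectation $O(AB\bar\beta/\tau_s)$ when $x\sim\mathcal D_t$. Every summand therefore has expectation $O(D)$, and
$$R_T\lesssim1+\sum_{m\ge2}\frac{mD\tau_m}{\gamma_m}\lesssim L\sqrt{ABD\bar\beta T}.\qquad∎$$

## Appendix D. Proof of Corollary 6

Here $D=\widetilde O(K)$ and $\bar\beta\lesssim\beta$, and the hard instances satisfy $\log|\mathcal F|\le\beta$. Part 1 follows from Theorems 1, 2 and 4. Part 2 follows from Theorem 3 and Proposition 5(b). Part 3 follows from Theorem 1 and Proposition 5(a).

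In part 4, the upper bound follows from $R_T\le T$, Theorem 4 and Proposition 5(a). For the lower bound, put $B'=T/(4A^{1/2}\beta)$.

- If $B'\ge B$, combine Theorems 1 and 2.
- If $\max\{2,A^{1/2}\}\le B'<B$, use the proof of Theorem 2 with $B'$ in place of $B$. Its instance satisfies Assumption 1 and gives $R^*\gtrsim(A\beta)^{1/3}T^{2/3}$.
- If $B'<\max\{2,A^{1/2}\}$, then $T\le8A\beta$, and Theorem 1 gives $R^*\gtrsim T$. ∎
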